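# From One Outlier to Exponential Complexity: The Limits of Closed-Form Optimal Transport on Cone Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Between two chains of an acute cone, the quadratic optimal transport cost is a short min–max formula in the marginals. Luo and Yang, who identified this regime, showed that unions of chains give block-Monge costs and left their exact transport open. We show that the closed form does not survive the addition of a single point. Suppose that the source is covered by $p$ chains and the target by $q$ chains, with $n$ points in total. In dimension at least three, the largest number of linear pieces of the cost along a segment of marginals is $\Theta(n^2)$ if $p+q=2$, is $n^{\Theta(\log n)}$ if $p+q=3$, and is $2^{\Theta(n)}$ for every other fixed pair. The quasi-polynomial lower bound needs only one outlier in the plane. The constructions fit inside every acute cone with interior, however narrow. They give unconditional lower bounds on formula size and parallel depth, and the depth bound is tight for $p+q=3$. Finally, three source chains and two target chains in $\mathbb R^3$ already encode every minimum-cost flow problem.

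## 1 Introduction

Discrete optimal transport (OT) is a linear program, but on suitably ordered supports its value can be written down directly. Let $C\in\mathbb R^{m\times m'}$ have adjacent margins
$$\gamma_{ij}=C_{i,j+1}+C_{i+1,j}-C_{ij}-C_{i+1,j+1}.$$
The matrix is *Monge* if all margins are nonnegative. The northwest-corner plan is then optimal [2], [3]. For marginals $a,b$ with partial sums $A_i,B_j$ and common total mass $T$, its cost is
$$\mathrm{OT}(a,b)=\sum_i a_iC_{im'}+\sum_j b_jC_{mj}-TC_{mm'}-\sum_{i<m,\ j<m'}\gamma_{ij}\min(A_i,B_j).\tag{1}$$

Luo and Yang [1] gave a geometric source of such matrices. A convex cone $K$ orders $\mathbb R^d$ by $x\preceq y\iff y-x\in K$. It is *$M$-acute* if $u^\top Mv\ge0$ for all $u,v\in K$. In that case, any two $K$-chains have a Monge matrix of squared Mahalanobis distances.

Few data sets are a single chain. For supports covered by several chains, [1, Section 6.2] shows that the cost matrix is block-Monge and solves a restricted model. The unrestricted problem is left open. This paper asks:

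> *How many chains can the supports contain before exact transport ceases to have a short formula?*

We fix the supports and move the marginals along a segment. The cost is then convex and piecewise affine, and its number of pieces bounds from below the size of any exact formula. Let $P_{p,q}(n)$ be the largest number of pieces over supports with at most $n$ points in total, covered by $p$ source chains and $q$ target chains.

**Theorem 1 (Width trichotomy).** *Let $M\succ0$, and let $K\subset\mathbb R^d$ be a closed convex $M$-acute cone with nonempty interior.*

1. *$P_{1,1}(n)=\lfloor (n-2)^2/4\rfloor+1$.*
2. *If $d\ge2$, then $P_{1,2}(n)=P_{2,1}(n)=n^{\Theta(\log n)}$. The lower bound holds when the additional chain is a single point.*
3. *If $d\ge3$, then $P_{p,q}(n)=2^{\Theta(n)}$ for all fixed $p,q\ge1$ with $p+q\ge4$.*

### 1.1 Contributions

1. **One outlier rules out a short formula.** We construct a planar instance with $n^{\Omega(\log n)}$ pieces whose supports become chains when one point is deleted. Its optimality conditions run a program that extracts the digits of the segment parameter.
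2. **The exponential threshold is exact.** A chain can be transported to two chains in $O(\log n)$ rounds of polynomially many linear tests, for arbitrary real costs. This gives the matching upper bound $n^{O(\log n)}$. One more chain on either side allows exponentially many pieces.
3. **Five chains are universal.** Every minimum-cost flow problem is, after a polynomial increase in size, a transport problem from three chains to two chains in $\mathbb R^3$.

**Scope and boundaries.** The lower bounds concern exact evaluation with varying marginals. They allow unlimited preprocessing of the supports and use no complexity assumption. They do not bound sequential running time or the cost of approximation.

## 2 Related Work

### 2.1 Ordered Transport

Northwest-corner optimality goes back to Hoffman [2], and Burkard, Klinz and Rudolf [3] survey its uses. Nickel et al. [4] recently derived compact dual formulas under Monge costs. These formulas concern a single Monge array. Here several arrays compete for the same mass.

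### 2.2 Parametric Flows and Paths

Exponentially many breakpoints in general networks were found by Zadeh [5]. Carstensen [6] and Ruhe [7] gave related examples, and [8] is a recent survey. Our exponential examples use the counting network of Disser and Skutella [9]. What is new in that part is the realization by squared Euclidean distances, inside a prescribed cone and with the fewest possible chains.

The rate $n^{\Theta(\log n)}$ is familiar from parametric shortest paths. The upper bound there is due to Gusfield, and the lower bound to Carstensen, with refinements by Mulmuley and Shah [10]. Gajjar and Radhakrishnan [11] extended the lower bound to planar graphs and recount this history. Our recursion has the same shape as theirs: it triples the instance and multiplies the number of pieces by a large radix.

Those path constructions do not apply here. Our network is a fan, which is outerplanar and series-parallel, and parametric shortest paths in series-parallel graphs have only $O(n)$ pieces (see [11]). We know of no earlier superpolynomial bound for flows with varying supplies on series-parallel networks.

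### 2.3 Borrowed Techniques

Replacing a capacitated arc by a source is a classical reduction [12], and our drawings use the link between quadratic transport and power diagrams [13]. Computing with registers that already hold data, and restoring them afterwards, is an idea of Ben-Or and Cleve [14]. Subdividing a graph so that it fits on few tracks is in the spirit of Dujmović and Wood [15]. Counting pieces to bound depth follows Mulmuley [16] and Telgarsky [17]. The formula bound uses Brent's balancing argument [18].

## 3 Problem Setup and Structural Notions

### 3.1 Transport on Chain Covers

Fix $K$ and $M$ as in Theorem 1. After a linear change of coordinates we may assume that $M=I$ and $e_1\in\operatorname{int}K$.

An *instance* consists of finite sets $X,Y\subset\mathbb R^d$ with cost $\|x-y\|^2$. Its size is $n=|X|+|Y|$. It has *type $(p,q)$* if $X$ splits into at most $p$ chains and $Y$ into at most $q$ chains. Each block between two chains is Monge, because its margins are $2\langle x_{i+1}-x_i,\,y_{j+1}-y_j\rangle\ge0$ [1].

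Marginals are nonnegative probability vectors. A *piece* of a convex piecewise affine function is a maximal full-dimensional region on which it is affine. Zero masses are only a convenience: by continuity and convexity, a small perturbation of a segment of marginals cannot reduce its number of pieces.

### 3.2 Formulas and Rounds

**Definition 1 (Min–max formula).** A min–max formula is a binary tree whose leaves are affine functions of $(a,b)$. Each internal node takes the minimum, the maximum, or a linear combination of its children. The size is the number of leaves.

**Definition 2 (Evaluation scheme).** A $(D,Q)$-scheme works in $D$ adaptive rounds. In each round it learns the signs of at most $Q$ affine functions of $(a,b)$. It then outputs an affine function whose value at the input is $\mathrm{OT}(a,b)$.

In both models the coefficients may depend arbitrarily on the supports. Formula (1) has size $O(n^2)$ and gives a one-round scheme. An exact ReLU network with $D$ hidden layers of width at most $Q$ gives a $(D,Q)$-scheme, since its activations can be tested layer by layer.

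### 3.3 Networks

A *network* is a loopless directed multigraph in which each arc $e$ has a cost $c_e$ and a flow interval $[\ell_e,h_e]$ with $\ell_e<h_e$. A flow meets the supplies $\sigma$ if outflow minus inflow equals $\sigma_i$ at every node $i$. We write $\Phi(\sigma)$ for the minimum cost. The feasible supplies form a convex set.

We use linear programming duality in the following form. Every potential $\xi$ on the nodes gives the affine lower bound
$$\Phi(\sigma)\ge-\sum_i\xi_i\sigma_i+\sum_{e=(i,j)}\ \min_{f\in[\ell_e,h_e]}(c_e+\xi_i-\xi_j)f.\tag{2}$$
For each feasible $\sigma$, some potential attains equality. Such a potential is called optimal. A feasible flow $f$ and a potential $\xi$ are both optimal if and only if, for every arc $e=(i,j)$,
$$\xi_j-\xi_i>c_e\ \Rightarrow\ f_e=h_e,\qquad \xi_j-\xi_i<c_e\ \Rightarrow\ f_e=\ell_e.\tag{3}$$

## 4 From Networks to Cone Geometry

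### 4.1 Drawings

An instance *realizes* a network if it has one source per arc and one target per node, and if, for all feasible $\sigma$,
$$\mathrm{OT}(a,b(\sigma))=\vartheta\,\Phi(\sigma)+\text{an affine function of }\sigma.$$
Here $a$ is fixed, $b$ is affine, and $\vartheta>0$. Realization preserves the number of pieces along every segment.

**Definition 3 (Drawing).** A drawing assigns distinct points $y_i$ and weights $\omega_i\in\mathbb R$ to the nodes, and points $\bar x_e$ to the arcs. For each arc $e$, the *score* $i\mapsto\langle\bar x_e,y_i\rangle-\omega_i$ must be maximal exactly at the two ends of $e$.

**Lemma 1 (Drawings realize networks).** *Given a drawing and a sufficiently small $\theta>0$, the network is realized by the targets $y_i$ and the sources*
$$x_e=\bar x_e-\theta c_e\frac{y_j-y_i}{\|y_j-y_i\|^2},\qquad e=(i,j).$$

Each source divides its mass between the two ends of its arc, and the division records the flow.

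### 4.2 Track Layouts

The type of a drawing can be controlled by a one-dimensional description.

**Definition 4 (Layout).** A layout places the nodes on several copies of the real line, called *tracks*, at distinct positions within each track. Every arc has one real *probe* on each track and satisfies one of two conditions:

- Its ends lie on different tracks, and each end is the unique node of its track nearest to that track's probe.
- Its ends lie on the same track, and they are exactly the nodes of that track nearest to its probe.

**Lemma 2 (Layouts give few chains).**

(a) *Suppose that there are $q\le d$ tracks and that each arc uses one probe $s_e$ on all of them. Suppose that different arcs have different probes, except for parallel arcs of different costs within a track. Then the network has a realization of type $(1,q)$ in a $q$-dimensional subspace.*

(b) *Suppose that $d\ge3$, that there are two tracks, that the probe pairs $(s_e,s_e')$ are distinct, and that $s_e-s_e'$ takes at most $p$ values. Then the network has a realization of type $(p,2)$ in a three-dimensional subspace.*

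*In both cases each track becomes a collinear target chain.*

Both lemmas are proved in Appendix A.

## 5 A Chain Against Two Chains

### 5.1 Optimality Conditions as a Program

A *fan* is a path together with a hub joined to the path nodes, with parallel arcs allowed. Walk along the path, keeping track of the flow $u$ and the potential $v$. By (3), a bundle of path arcs increases $v$ by a nondecreasing function of $u$. A bundle of hub arcs increases $u$ by a nondecreasing function of $v$. A supply proportional to a parameter $t$ adds a multiple of $t$ to $u$.

This suggests straight-line programs with three instructions:
$$\begin{aligned}
\text{shift:}&\quad u\leftarrow u+\alpha t,&&\alpha\in\mathbb R,\\
\text{read:}&\quad v\leftarrow v+\lambda\lfloor u/\lambda\rceil,&&\lambda>0,\\
\text{write:}&\quad u\leftarrow u+\mu\lfloor v/\lambda\rceil,&&\lambda,\mu>0.
\end{aligned}$$
Each instruction has its own constants, and $\lfloor\cdot\rceil$ rounds to the nearest integer.

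Fix integers $k\ge1$ and $R\ge2$, and put $\varepsilon=1/(4R)$. A run is *clean* if every number that it rounds lies at distance less than $1/2$ from an integer in $[-R,R]$. A *sample* is a number
$$t=\sum_{j=1}^k t_j\varepsilon^j,\qquad t_j\in\{0,\dots,R-1\}.$$
Its tails are $\rho_j(t)=\sum_{i>j}t_i\varepsilon^i$, so that $\rho_0(t)=t$ and $\rho_k(t)=0$.

**Lemma 3 (Digit removal).** *Let $0\le j\le k$, $c\ne0$ and $U>0$. There is a program with $3^j-1$ reads and $(3^j-1)/2$ writes that behaves as follows on every sample $t$ and every initial state with $|u|,|v|\le U$. Its run is clean and ends at $(u+c\rho_j(t),\,v)$. Each of $t_1,\dots,t_j$ occurs, with a fixed sign, as the rounded value in a fixed read.*

*Proof sketch.* Reads and writes are monotone, so a register cannot simply subtract what it has just read. We use three recursive calls instead. The first magnifies a tail until its leading digit can be read and written. The second reverses the magnified tail, so that another read erases the digit from $v$. The third removes the magnification. Appendix B has the full proof.

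### 5.2 The One-Outlier Lower Bound

**Theorem 2 (One outlier).** *Let $d\ge2$ and $k\ge1$. There is a planar instance with at most $3^{2k+1}$ points in which $X$ is a chain, $Y$ is a collinear chain plus one point, and the cost has at least $3^{k^2}$ pieces along a segment of target marginals. Consequently,*
$$P_{1,2}(n)\ge n^{(1/4-o(1))\log_3 n}.$$

The program of Lemma 3 becomes a fan whose hub is the outlier. For each sample, the run of the program is an optimal primal–dual pair. The potentials determine the digits, so no two samples lie in one piece. See Appendix B.

### 5.3 A Matching Upper Bound

**Theorem 3 (Logarithmically many rounds).** *In every dimension, each instance of type $(1,2)$ has an evaluation scheme with $\lceil\log_2|X|\rceil+2$ rounds and $n^{O(1)}$ tests per round. Consequently, $P_{1,2}(n)=n^{O(\log n)}$.*

*Proof sketch.* An interval of the source chain interacts with the rest through two numbers, namely the cumulative masses sent to the first target chain at its two ends. For fixed marginals, the optimal cost of the interval has only polynomially many pieces as a function of these two numbers. Adjacent intervals can therefore be merged in a balanced tree, with one round per level. See Appendix C.

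## 6 Wider Supports

### 6.1 Four Chains

**Theorem 4 (Exponential complexity).** *Let $d\ge3$ and $k\ge1$. For each of the types $(1,3)$ and $(2,2)$, there is an instance with $6k+3$ points whose cost has $2^k$ pieces along a segment on which only two target masses change. Conversely, $P_{p,q}(n)\le4^{\max(p,q)\,n}$ in every dimension.*

The lower bounds come from two layouts of the same counting network. Exchanging source and target gives type $(3,1)$, and these three types cover all cases with $p+q\ge4$.

### 6.2 Five Chains

**Theorem 5 (Universality).** *Let $d\ge3$. Every network with $V$ nodes and $E\ge1$ arcs has a subdivision with the same cost function that is realized by an instance of type $(3,2)$ with $O(VE)$ points.*

A transport problem with an arbitrary cost matrix is a network problem. An exact method for finite-width transport is therefore an exact method for all discrete transport, at a polynomial cost in size. Theorems 4 and 5 are proved in Appendix D.

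## 7 Computational Consequences

**Proposition 1 (Counting pieces).** *Along a segment, a min–max formula of size $s$ has at most $s^7$ maximal affine intervals. A cost evaluated by a $(D,Q)$-scheme has at most $(Q+1)^D$ pieces.*

The proof is in Appendix E, together with part 1 of Theorem 1. Parts 2 and 3 follow from Theorems 2–4.

**Corollary 1 (Limits of closed forms).** *The following worst-case bounds hold. Rounds are counted with polynomially many tests per round, and their lower bounds also apply to the depth of exact polynomial-size ReLU networks.*

| Type | Dimension | Pieces | Formula size | Rounds |
|---|---|---|---|---|
| $p+q=2$ | $d\ge1$ | $\Theta(n^2)$ | $O(n^2)$ | $1$ |
| $p+q=3$ | $d\ge2$ | $n^{\Theta(\log n)}$ | $n^{\Omega(\log n)}$ | $\Theta(\log n)$ |
| fixed $p+q\ge4$ | $d\ge3$ | $2^{\Theta(n)}$ | $2^{\Omega(n)}$ | $\Omega(n/\log n)$ |

## 8 Discussion and Limitations

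Narrowing the cone does not help, since Theorem 1 holds for every acute cone with interior. A strict angular margin protects the Monge property against small perturbations [1, Corollary 4]. Theorem 2 shows that it does not protect the closed form against one distant point.

Two gaps remain. We have not determined the constants in the exponents. Also, for $d=2$ and fixed $p+q\ge4$, our results place $P_{p,q}(n)$ only between $n^{\Omega(\log n)}$ and $2^{O(n)}$. Both exponential constructions use the third coordinate.

The examples involve widely separated scales, and most of their pieces disappear at fixed accuracy. They leave room for useful approximate formulas.

## 9 Conclusion

The polynomial-size closed form for cone-chain transport cannot be extended to any larger pair of widths in dimension two or more. One outlier raises the number of pieces from quadratic to $n^{\Theta(\log n)}$, and a full second chain raises it no further. In three dimensions, one more chain makes it exponential, and type $(3,2)$ contains every transport problem.

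## Appendix A: Realizing Networks

**Proof of Lemma 1.** Put $Z=\sum_e(h_e-\ell_e)$ and
$$a_e=\frac{h_e-\ell_e}{Z},\qquad b_i(\sigma)=\frac1Z\Big(\sum_{e\text{ leaves }i}h_e-\sum_{e\text{ enters }i}\ell_e-\sigma_i\Big).$$
Given a flow $f$, let source $e$ send $(f_e-\ell_e)/Z$ to its head and $(h_e-f_e)/Z$ to its tail. This is a bijection between feasible flows and transport plans supported on incident arc–node pairs.

Let $S_e(l)=\langle x_e,y_l\rangle-\omega_l$. For $e=(i,j)$, define $\widehat C_{el}=2(S_e(i)-S_e(l))$. This differs from $\|x_e-y_l\|^2$ by a row term and a column term, so the two transport costs differ by an affine function of $\sigma$. We have
$$\widehat C_{ei}=0,\qquad \widehat C_{ej}=2\theta c_e.$$
By the definition of a drawing, there is a $\delta>0$ such that all nonincident entries are at least $\delta$ for all small $\theta$. Take $\theta$ so small that also $2\theta\sum_e|c_e|<\delta$.

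Suppose that an optimal plan $\pi$ uses a nonincident pair, and let $\pi'$ be the plan of a feasible flow. The matrix $\pi-\pi'$ has zero row and column sums. It is therefore a positive combination of simple alternating cycles whose signs agree with its own. One of these cycles is positive at the nonincident pair.

The negative entries of that cycle lie in the support of $\pi'$, so they are incident pairs. Its $\widehat C$-cost is thus at least $\delta-2\theta\sum_e|c_e|>0$. Subtracting a small multiple of the cycle from $\pi$ gives a cheaper plan, a contradiction.

Hence the optimal $\widehat C$-cost equals $(2\theta/Z)\big(\Phi(\sigma)-\sum_ec_e\ell_e\big)$. ∎

**Proof of Lemma 2.** Let $\tau_i$ be the position of node $i$, and set $\omega_i=\tau_i^2/2$. On any track, $s\tau_i-\tau_i^2/2$ is maximal exactly at the nodes nearest to $s$. Unused coordinates are zero.

(a) Choose affinely independent $z_1,\dots,z_q\in\mathbb R^{q-1}$. For a node $i$ on track $r$ and an arc $e$, put
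$$y_i=(\tau_i,\ Hz_r),\qquad \bar x_e=(s_e,\ \eta_e/H).$$
The score is $s_e\tau_i-\tau_i^2/2+\langle\eta_e,z_r\rangle$.

The $q$ numbers $\langle\eta_e,z_r\rangle$ can be prescribed up to a common constant. Choose them so that the tracks containing ends of $e$ have the same best score, and all other tracks have a smaller one. Use the same $\eta_e$ for arcs that share a probe. This is a drawing for every $H>0$, and $\eta_e$ does not depend on $H$.

Each track lies on a line parallel to $e_1$. If $s_e<s_{e'}$, then $\bar x_{e'}-\bar x_e$ tends to $(s_{e'}-s_e)e_1$ as $H\to\infty$. For large $H$ and then small $\theta$, it follows that $x_{e'}-x_e\in\operatorname{int}K$. Arcs that share a probe are displaced from a common point by different multiples of $e_1$. So the sources are distinct and form a chain.

(b) Choose $\kappa>0$ with $(1,\pm\kappa,0)\in K$. Using the upper sign on the first track and the lower sign on the second, put
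$$y_i=(\tau_i,\ \pm\kappa\tau_i,\ \pm H),\qquad \bar x_e=\Big(\frac{s_e+s_e'}2,\ \frac{s_e-s_e'}{2\kappa},\ \frac{\eta_e}H\Big).$$
The score is $s_e\tau_i-\tau_i^2/2+\eta_e$ on the first track and $s_e'\tau_i-\tau_i^2/2-\eta_e$ on the second. Choosing $\eta_e$ as in (a) gives a drawing, and each track is a collinear chain.

Arcs with the same value of $s_e-s'_e$ have equal second coordinates and distinct first coordinates. As in (a), they form a chain for large $H$ and small $\theta$. There are at most $p$ such classes. ∎

## Appendix B: The One-Outlier Construction

**Proof of Lemma 3.** We use induction on $j$. For $j=0$, one shift suffices.

Let $j\ge1$. Since $(R-1)\varepsilon/(1-\varepsilon)<1/4$, every sample satisfies
$$0\le\varepsilon^{-j}\rho_{j-1}(t)-t_j<\tfrac14.\tag{4}$$
Set
$$\chi=-\operatorname{sign}c,\qquad \mu=|c|\varepsilon^j,\qquad \lambda=5(U+\mu R),\qquad c'=\chi\lambda\varepsilon^{-j}.$$
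Then $|c'|>|c|$, so the coefficients $c'$, $-2c'$ and $c'+c$ are nonzero.

Write $\rho=\rho_{j-1}(t)$ and let $(u_0,v_0)$ be the initial state. The program has six steps.

| Step | Operation | $u$ afterwards | $v$ afterwards |
|---|---|---|---|
| 1 | add $c'\rho$ | $u_0+c'\rho$ | $v_0$ |
| 2 | read with $\lambda$ | $u_0+c'\rho$ | $v_0+\lambda\chi t_j$ |
| 3 | write with $\lambda,\mu$ | $u_0+c'\rho+\mu\chi t_j$ | $v_0+\lambda\chi t_j$ |
| 4 | add $-2c'\rho$ | $u_0-c'\rho+\mu\chi t_j$ | $v_0+\lambda\chi t_j$ |
| 5 | read with $\lambda$ | $u_0-c'\rho+\mu\chi t_j$ | $v_0$ |
| 6 | add $(c'+c)\rho$ | $u_0+c\rho+\mu\chi t_j$ | $v_0$ |

Steps 1, 4 and 6 are programs for $j-1$. All states in the table are bounded uniformly over the samples and the initial states, so the induction hypothesis applies with a sufficiently large bound in place of $U$.

It remains to check the roundings. By (4), $c'\rho/\lambda$ is within $1/4$ of $\chi t_j$. Each of $|u_0|$, $|v_0|$ and $|u_0+\mu\chi t_j|$ is at most $\lambda/5$. The numbers rounded in steps 2, 3 and 5 are therefore within $1/4+1/5<1/2$ of $\chi t_j$, $\chi t_j$ and $-\chi t_j$, respectively. So the run is clean and the table is correct.

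Since $\mu\chi=-c\varepsilon^j$, the final value of $u$ is $u_0+c\rho_j(t)$. Step 2 reads $\chi t_j$, and step 1 reads the earlier digits. There are $3(3^{j-1}-1)+2=3^j-1$ reads and half as many writes. ∎

**Proof of Theorem 2.** Take the program of Lemma 3 with $j=k$ and $c=U=1$. On every sample, it leads from $(0,0)$ back to $(0,0)$.

*The network.* The reads cut the program into stretches $0,1,\dots,3^k-1$. Create a path node for each stretch, and one hub. Translate the instructions as follows.

- The read between stretches $i-1$ and $i$, with constant $\lambda$, gives $2R+1$ arcs from $i-1$ to $i$. They are indexed by the integers $z\in[-R,R]$, and have cost $\lambda z$ and flow interval $[-\lambda/2,\lambda/2]$.
- A write in stretch $i$, with constants $\lambda,\mu$, gives $2R$ arcs from the hub to $i$. They are indexed by $z\in\{-R+\frac12,\dots,R-\frac12\}$, and have cost $\lambda z$ and flow interval $[-\mu/2,\mu/2]$.
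- A shift by $\alpha t$ in stretch $i$ adds supply $\alpha t$ at $i$ and $-\alpha t$ at the hub.

The supplies $\sigma(t)$ are linear in $t$ and sum to zero.

*Runs are optimal.* Fix a sample. Give the hub potential $0$, and let $\xi_i$ be the value of $v$ during stretch $i$.

Consider a read that rounds $u/\lambda$ to $z_0$, so that $\xi_i-\xi_{i-1}=\lambda z_0$. Put flow $\lambda/2$ on the arcs $z<z_0$, flow $-\lambda/2$ on the arcs $z>z_0$, and flow $u-\lambda z_0$ on the arc $z_0$. The total is
$$\tfrac\lambda2\big((R+z_0)-(R-z_0)\big)+u-\lambda z_0=u,$$
and (3) holds. Since the run is clean, the flow on the arc $z_0$ lies strictly inside its interval.

Consider a write that rounds $v/\lambda$ to $z_0$. Put flow $\mu/2$ on the $R+z_0$ arcs with $\lambda z<v$, and flow $-\mu/2$ on the other $R-z_0$ arcs. The total is $\mu z_0$, and (3) holds.

Conservation at node $i$ says that $u$ changes during stretch $i$ by the sum of its shifts and writes, which is true. At the two end nodes we also use that $u$ starts and ends at zero. Conservation at the hub follows because the supplies sum to zero. So the flow is feasible and optimal. By convexity, $\sigma(t)$ is feasible on the whole interval spanned by the samples.

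*Distinct samples lie in distinct pieces.* Suppose that $\Phi(\sigma(\cdot))$ is affine between two samples $t<t'$. Take a potential $\xi$ that is optimal at their midpoint. The affine lower bound (2) is tight at an interior point of $[t,t']$, so it is tight throughout. Thus $\xi$ is optimal at both $t$ and $t'$.

Apply (3) to $\xi$ and the flow constructed for $t$. In each read, the arc with interior flow forces $(\xi_i-\xi_{i-1})/\lambda$ to equal the rounded value. The same holds for $t'$. The two runs therefore agree in every read, and by Lemma 3 the samples have the same digits. This is a contradiction, so there are at least $R^k$ pieces.

*Geometry and size.* Put path node $i$ at position $i$ on one track, and the hub alone on a second track. Give the arcs from $i-1$ to $i$ the probe $i-\frac12$. Give the hub arcs into $i$ distinct probes in $(i-\frac12,i+\frac12)$. Lemma 2(a) with $q=2$ yields an instance of the required shape.

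Its size is $(3^k-1)(3R+1)+3^k+1$. For $R=3^k$ this equals $3R^2-R\le3^{2k+1}$, while $R^k=3^{k^2}$. ∎

## Appendix C: The Upper Bound for Type (1,2)

### C.1 Reduction to One Sequence

Let $x_1\preceq\dots\preceq x_m$ be the sources, and let $T$ be the mass of the first target chain. Let $F_i$ be the mass sent to that chain by the first $i$ sources. The constraints are
$$F_0=0,\qquad F_m=T,\qquad 0\le F_i-F_{i-1}\le a_i.$$
Given $F$, apply (1) to both blocks. Up to a fixed linear function of $(a,b)$, the cost is $\sum_{i<m}\phi_i(F_i)$, where
$$\phi_i(z)=g_iz-\sum_j\gamma^{1}_{ij}\min(z,B^{1}_j)-\sum_j\gamma^{2}_{ij}\min(A_i-z,B^{2}_j).$$
Superscripts denote the target chain, and $g_i$ depends only on the supports. Each $\phi_i$ is convex on $\mathbb R$ and has at most $n$ pieces. It is $L_i$-Lipschitz, with $L_i$ depending only on the supports. Put $\phi_m=0$.

Fix $\Lambda>2\sum_iL_i$ and replace the constraint on each increment by the penalty
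$$\psi_i(z)=\Lambda\max(0,\,-z,\,z-a_i).$$
This does not change the minimum. Indeed, suppose that the increments violate their constraints by $\Delta$ in total. Clip them to $[0,a_i]$, and then restore their sum to $T$ within these intervals by changes of total size at most $\Delta$. Each $F_i$ moves by at most $2\Delta$. The cost rises by at most $2\Delta\sum_iL_i$, while the penalty falls by $\Lambda\Delta$.

For $0\le i<j\le m$, define
$$W_{ij}(u,u')=\min\Big\{\sum_{r=i+1}^{j}\big[\psi_r(F_r-F_{r-1})+\phi_r(F_r)\big]\ :\ F_i=u,\ F_j=u'\Big\}.$$
The choice of $\Lambda$ makes the objective coercive. Hence $W_{ij}$ is finite, convex and piecewise affine on $\mathbb R^2$. We need $W_{0m}(0,T)$, and we have
$$W_{il}(u,u')=\min_w\,[W_{ij}(u,w)+W_{jl}(w,u')],\qquad i<j<l.\tag{5}$$

### C.2 Two-Variable Costs Are Simple

Let $N=m(n+3)+1$. This exceeds the total number of pieces of all the $\phi_r$ and $\psi_r$.

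**Lemma 4.** *For fixed marginals, $W_{ij}$ has at most $N^2$ pieces.*

*Proof.* Starting from $\psi_{i+1}(u'-u)$, we obtain $W_{ij}$ by alternating two operations:
$$V^+(u,u')=V(u,u')+\phi_r(u'),\qquad V^+(u,u')=\min_w\,[V(u,w)+\psi_r(u'-w)].$$

We first bound one-variable sections. Let $V$ be any function in this sequence, and fix $z$ and $\beta$. We claim that
$$u\mapsto V(u,z)\qquad\text{and}\qquad u\mapsto\inf_{u'}\,[V(u,u')-\beta u']\tag{6}$$
have at most $N$ pieces, the second whenever it is finite.

To see this, eliminate the variables from right to left. Every step is a sum or an infimal convolution of convex functions of one variable. The breakpoints of a sum are among those of its terms. The slopes of an infimal convolution are among those of its terms, because conjugates add. Piece counts are therefore subadditive, which proves the claim.

Consider the first operation. It can only cut pieces of $V$ along the lines $u'=z$, where $z$ is a breakpoint of $\phi_r$. Take two pieces whose interiors meet such a line. Their affine functions differ on the line. Otherwise one would lie below the other near an interior point and touch it there, and they would be equal. By (6), the line cuts at most $N$ pieces. So this operation adds at most $N$ pieces per breakpoint of $\phi_r$.

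Consider the second operation. Suppose that $V^+$ is affine with gradient $(\alpha,\beta)$ on an open set $O$. If $w$ is a minimizer at $(u,u')\in O$, then for every $h$,
$$\psi_r(u'+h-w)\ge V^+(u,u'+h)-V(u,w)\ge\psi_r(u'-w)+\beta h.$$
Thus $\beta\in\partial\psi_r(u'-w)$. There are two cases.

- If $\beta$ is not a slope of $\psi_r$, it is a subgradient at exactly one point $z$. Then $V^+(u,u')=V(u,u'-z)+\psi_r(z)$ on $O$. So $(\alpha,\beta)$ is already the gradient of a piece of $V$.
- If $\beta$ is a slope of $\psi_r$, consider the second function in (6) for $V^+$. It is finite, and its infimum is attained at the points of $O$. It therefore has slope $\alpha$ on an open interval. This leaves at most $N$ values of $\alpha$.

A piece of a convex function is determined by its gradient. So this operation adds at most $N$ pieces per slope of $\psi_r$. Summing over all operations gives at most $N^2$. ∎

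### C.3 The Scheme

**Proof of Theorem 3.** Split $\{1,\dots,m\}$ recursively into halves. For each resulting interval $\{i+1,\dots,j\}$, we compute a list of at most $N^2$ affine forms in $(u,u',a,b)$. At the given marginals, the maximum of the list will equal $W_{ij}(u,u')$ for all $u,u'$. The coefficients of the forms will depend only on the supports and on the answers received so far.

The first round sorts the breakpoints $B_j^1$ and $A_i-B_j^2$ of every $\phi_i$. This expresses $\phi_i$ as the maximum of at most $n$ known forms. It gives a list of at most $3n$ forms for each $W_{i-1,i}$.

To merge two intervals, use (5). The sum inside the minimum is the maximum of at most $N^4$ forms, whose coefficients of $w$ are known numbers. Eliminate $w$ by Fourier–Motzkin elimination. The minimum is then the maximum of the forms that do not involve $w$, together with one $w$-free convex combination for each pair with coefficients of opposite sign. This gives at most $N^8$ forms and requires no tests.

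We now prune the list. At the given marginals, each form is an affine function on $\mathbb R^2$. Its gradient is known, and its constant term is affine in $(a,b)$. Once duplicates are removed, a form fails to define a piece exactly when some convex combination of the others has the same gradient and at least as large a constant term. Passing to a basic solution, we may take a combination of at most three forms with affinely independent gradients. Its weights are then determined by the gradients.

So for each form, and for each such set of at most three other forms, one affine test compares the constant terms. The tests against single forms also identify duplicates. These $O(N^{32})$ tests determine which forms define pieces. By Lemma 4, at most $N^2$ forms remain.

All merges on one level share a round. A last round finds the largest form at $(u,u')=(0,T)$. The total is $\lceil\log_2m\rceil+2$ rounds of $n^{O(1)}$ tests. Proposition 1 gives $P_{1,2}(n)=n^{O(\log n)}$. ∎

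## Appendix D: Wider Supports

### D.1 The Counting Network

The following network is from Disser and Skutella [9, Section 3.1]. Its nodes are $\alpha_j,\beta_j$ for $0\le j\le k$. There is an arc $(\alpha_0,\beta_0)$ with cost $0$ and flow interval $[0,1]$. For each $j\ge1$ there are four arcs with flow interval $[0,2^{j-1}]$:

- the *straight* arcs $(\alpha_j,\alpha_{j-1})$ and $(\beta_{j-1},\beta_j)$, of cost $0$;
- the *cross* arcs $(\alpha_j,\beta_{j-1})$ and $(\alpha_{j-1},\beta_j)$, of cost $2^{j-1}-\frac12$.

The only supplies are $t$ at $\alpha_k$ and $-t$ at $\beta_k$.

**Lemma 5 ([9]).** *For every integer $0\le r<2^k$, the minimum cost has slope $r$ on $[r,r+1]$.*

*Proof.* We include a verification. By (2), it suffices to find a potential with $\xi(\beta_k)-\xi(\alpha_k)=r$ that is optimal on $[r,r+1]$. For $k=0$, take $\xi=0$. For $k\ge1$, put $h=2^{k-1}$ and use induction.

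If $r<h$, send $t$ through the two new straight arcs and the inner network. Extend the inner potential by $\xi(\alpha_k)=\xi(\alpha_{k-1})$ and $\xi(\beta_k)=\xi(\beta_{k-1})$. The empty cross arcs have potential difference $r<h-\frac12$, so (3) holds.

If $r\ge h$, saturate the new straight arcs, send $t-h$ on each new cross arc, and send $2h-t$ through the inner network. Use the inner potential for $r'=2h-1-r$, normalized so that $\xi(\alpha_{k-1})=0$. Set
$$\xi(\alpha_k)=r'-h+\tfrac12,\qquad \xi(\beta_k)=h-\tfrac12.$$
On the cross arcs the potential difference equals the cost. On the straight arcs it is $h-\frac12-r'>0$. So (3) holds, and $\xi(\beta_k)-\xi(\alpha_k)=r$. ∎

### D.2 Proof of Theorem 4

The network has $2k+2$ nodes and $4k+1$ arcs, so a realization has $6k+3$ points. In the realization of Lemma 1, only the masses of $\alpha_k$ and $\beta_k$ depend on $t$. It remains to give two layouts.

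*Type $(1,3)$.* Put $\alpha_j$ at position $2j$ and $\beta_j$ at position $2j+1$. Assign tracks by position modulo $3$. The ends of every arc are at distance at most $3$.

If the distance is $3$, the ends are consecutive on one track, and we take their midpoint as the probe. These midpoints are distinct. Otherwise the ends lie on different tracks. Any probe at distance less than $1/2$ from their midpoint is at distance less than $3/2$ from both ends, and is therefore valid. We can choose all probes distinct, and Lemma 2(a) applies.

*Type $(2,2)$.* Put $\alpha_j$ at position $j$ on the first track, and $\beta_j$ at position $j$ on the second. Use the following probes.

| Arc | $(s_e,s'_e)$ |
|---|---|
| $(\alpha_0,\beta_0)$ | $(0,-1)$ |
| $(\alpha_j,\beta_{j-1})$ | $(j,\ j-1)$ |
| $(\beta_{j-1},\beta_j)$ | $(j+\frac12,\ j-\frac12)$ |
| $(\alpha_{j-1},\beta_j)$ | $(j-1,\ j)$ |
| $(\alpha_j,\alpha_{j-1})$ | $(j-\frac12,\ j+\frac12)$ |

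The pairs are distinct and $s_e-s'_e=\pm1$, so Lemma 2(b) applies.

*Upper bound.* Put $w=\max(p,q)$. In an optimal plan, replace each block by the northwest-corner plan with the same block marginals. The result is optimal and is supported on one monotone staircase per block.

The numbers of rows and columns, summed over all blocks, total at most $wn$. So there are at most $2^{wn}$ choices of staircases, and each choice contains at most $wn$ cells. Among the plans supported on these cells, an optimal vertex is supported on a forest. Thus a fixed family of at most $4^{wn}$ forests contains an optimal support for all marginals.

A plan supported on a given forest is a fixed linear function of the marginals, as one sees by removing leaves. Along a segment, the cost therefore agrees at every point with one of at most $4^{wn}$ affine functions. Being convex, it has at most $4^{wn}$ pieces. ∎

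### D.3 Proof of Theorem 5

Put node $i\in\{1,\dots,V\}$ at position $6i$ on the first track. Give the arcs distinct tags $\delta_e\in(0,\frac14)$. For an arc $e$ with ends $i<j$, in either direction, let $z_0,\dots,z_r$ be the numbers
$$6i,\quad 6i+3,\quad 6i+5,\quad\dots,\quad 6j-3,\quad 6j,$$
each increased by $\delta_e$. The middle terms run over the odd integers from $6i+3$ to $6j-3$.

Create new nodes at $z_1,\dots,z_{r-1}$ on the first track and at $z_0,\dots,z_{r-1}$ on the second. Replace $e$ by the path whose successive arcs have probe pairs
$$(z_0,z_0),\ (z_1,z_0),\ (z_1,z_1),\ (z_2,z_1),\ \dots,\ (z_r,z_{r-1}).$$
This path alternates between the tracks. Every new node on the first track is within $1/4$ of an odd integer. Hence the unique nodes of that track nearest to $z_0$ and $z_r$ are $i$ and $j$. Every other probe is the position of its own node, and the tags keep all positions distinct. So this is a layout.

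Orient the path in the direction of $e$, and give each of its arcs the flow interval of $e$. Give one arc the cost $c_e$ and the others cost $0$. With zero supplies at the new nodes, the cost function is unchanged.

The subdivision has $O(VE)$ nodes and arcs. Its probe pairs are distinct, and their differences lie in $\{0,2,3\}$. Lemma 2(b) completes the proof. ∎

## Appendix E: Chains, Formulas and Rounds

**Proof of Theorem 1, part 1.** Telescoping gives
$$C_{ij}=C_{im'}+C_{mj}-C_{mm'}-\sum_{i\le r<m,\ j\le s<m'}\gamma_{rs}.$$
Any plan puts mass at most $\min(A_r,B_s)$ on the first $r$ rows and $s$ columns, and the northwest-corner plan attains all these bounds. This proves (1).

Along a segment, each minimum in (1) has at most one breakpoint. So there are at most $(m-1)(m'-1)+1\le\lfloor(n-2)^2/4\rfloor+1$ pieces.

For equality, take $\lfloor n/2\rfloor$ sources and $\lceil n/2\rceil$ targets on the line $\mathbb Re_1$, so that all margins are positive. Choose increasing $A_i\in(\frac13,\frac23)$ for $i<m$ and increasing $B_j(0)\in(0,\frac13)$ for $j<m'$, with all differences $A_i-B_j(0)$ distinct. Put $B_j(t)=B_j(0)+t$ for $0\le t\le\frac23$. Every pair $(i,j)$ then contributes its own breakpoint. ∎

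**Proof of Proposition 1.** Consider a scheme, and an open interval on which all answers so far are constant. The next $Q$ tests cut it into at most $Q+1$ open intervals with constant answers. After $D$ rounds there are at most $(Q+1)^D$ intervals, and the cost is affine on each.

For formulas we use induction on $s$, the case $s=1$ being trivial. Push all scalars to the leaves, exchanging minimum and maximum under negative scalars. Only $+$, $\min$ and $\max$ remain. Descending from the root into the larger child, we find a subformula $G$ with between $s/3$ and $2s/3$ leaves.

The whole formula can be written as
$$\min\{U,\ \max\{L,\ G+S\}\},$$
where each of $U,L,S$ is a constant, possibly infinite, or a formula with at most $2s/3$ leaves. To see this, start at $G$ with $(U,L,S)=(+\infty,-\infty,0)$ and walk up to the root. Meeting a sibling $J$ changes the triple as follows:

- under $+$, it becomes $(U+J,\ L+J,\ S+J)$;
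- under $\min$, it becomes $(\min(U,J),\ L,\ S)$;
- under $\max$, it becomes $(\max(U,J),\ \max(L,J),\ S)$.

Each sibling enters each component at most once, which gives the size bound.

By induction, $G,U,L,S$ are all affine on each interval of a partition into at most $4(2s/3)^7$ intervals. On each interval the formula has at most four pieces, because three affine functions have at most three crossing points. The total is at most $16(2/3)^7s^7<s^7$. ∎
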